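# Nonparametric Schrödinger Bridge Time Series Generator: Instability, Lower Bounds and the Critical Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many data the regularized Schrödinger Bridge Time Series (SBTS) generator of Sheng, Song and Sun needs. For $N\ge2$ dates in $\mathbb R^d$ and step size $h$, their half-order Wasserstein bound uses samples of size $h^{-Nd-2}$, redrawn at every step. For compactly supported kernels and parameters that are powers of $h$, we show that the critical size for this scheme is the square root of theirs, $h^{-Nd/2-1}$. At this size, under their assumptions on the target, the output law is within $\sqrt h$ of the unregularized target, up to logarithms. With any smaller exponent, no bandwidth and mixing probability achieve this order for all such targets. No sample size gives a better worst-case order.

The obstruction is an instability caused by estimating the numerator and the denominator of the drift from independent samples. For a Gaussian target, we find a range of sample sizes in which the output converges in total variation and diverges in Wasserstein distance. The divergence persists when the two samples are reused, and disappears when they are replaced by one.

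**Keywords:** generative models, time series, Schrödinger bridge, lower bounds, sample splitting

## 1 Introduction

Synthetic time series are used to test risk models and to train hedging strategies when historical paths are scarce. The SBTS generator of Hamdouche, Henry-Labordère and Pham [2] produces them without training a network. It applies the Euler–Maruyama scheme to a path-dependent SDE whose drift is a ratio of two conditional expectations, each estimated by kernel smoothing of $M$ observed paths. A user must therefore decide how large $M$ should be for a given step size $h$.

Sheng, Song and Sun [1] give a sufficient condition. They mix the target $\mu$ with a Gaussian law with probability $\epsilon$, and estimate the numerator and the denominator from two independent samples. With bandwidth $H\asymp\sqrt h$ and $M\asymp h^{-Nd-2}$ on the last interval, they prove
$$\mathcal W_2^2(\text{output law},\mu)\le C_\epsilon h+C\epsilon .$$
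Their constant $C_\epsilon$ grows at least like $\exp(c\epsilon^{-4})$, and their proof redraws both samples at every step. They describe the sample size as conservative, observe that refining $h$ at fixed $M$ can increase the error, and ask for sharper rates.

Mazhar and Pham [3] study estimation of the drift itself, under bounded support and a density floor. Sun [4] proves upper bounds for a single date and a single reused sample, conditionally on the data. We borrow from [4] the Girsanov comparison with a chain independent of the data. First-order total variation estimates are due to Li and Yan [5] for diffusion models, and to Wang and Zhang [6] for Schrödinger–Föllmer samplers with a density ratio bounded below. We use such an estimate as a tool, together with the cancellation of linear Monte Carlo terms exploited in [6].

Moment divergence through rare events goes back to Hutzenthaler, Jentzen and Kloeden [7]. Zhou [8] constructs inaccurate scores that cause it in diffusion models, and restores stability by a projection. In our example nothing is perturbed: the target is Gaussian and the estimator is that of [1]. We know of no earlier lower bound on the sample size for this generator.

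Throughout, $N\ge2$, the kernel has compact support, and $\epsilon,H,M$ are powers of $h$. Targets satisfy the assumptions of [1]. As in [1], the output law is averaged over the data. Our contributions are the following.

- **The critical sample size.** For the scheme analyzed in [1], the choice $\epsilon=h$, $H=\sqrt h$, $M=h^{-Nd/2-1}$ gives $\mathcal W_2^2\le h\log^C(1/h)$. With any smaller exponent for $M$, every choice of $\epsilon$ and $H$ gives $\mathcal W_2^2\ge h^{1-c}$ on some fixed target. The worst-case squared error is always at least $ch$ (Theorem 5.2).
- **An instability and its exact size.** For a Gaussian target, take $\epsilon=h$, $H=\sqrt h$ and $M=h^{-Nd/2-k}$ with $0\le k<1$. Then $\mathcal W_2^2$ has order $h^{2k-1}$, up to logarithms (Theorem 5.1). For $0<k<1/2$ it diverges, although the total variation error tends to zero.
- **Reused samples.** The lower bound $h^{2k-1}$ also holds for Algorithm 1 of [1], which reuses its two samples. If its output is projected onto a ball of radius $\log(1/h)$, its critical exponent is again $Nd/2+1$. Here we prove necessity in the regime $MH^{(N-1)d}h^{d/2}\ge1$.
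- **The cost of splitting.** For $d\ge2$, a single sample of size $h^{-Nd/2}$ gives $\mathcal W_2^2\le h\log^C(1/h)$ (Theorem 6.1). With the same parameters, two independent samples give an error of at least $h^{-1}\log^{-C}(1/h)$ on the Gaussian target.

The mechanism is as follows. At the last step, a resolution cell in the bulk of the target holds about $\kappa=MH^{(N-1)d}h^{d/2}$ data. A fraction $1/\kappa$ of the Gaussian target lies where a cell holds about one. There the numerator can see a data point while the denominator sees none. The Euler step then has length $J=\sqrt{h/\kappa}/\epsilon$ and contributes $J^2/\kappa$ to the squared error.

Sections 2 and 3 fix the notation and the schemes. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 treats the one-sample estimator, and Section 7 concludes.

## 2 Preliminaries and notations

### 2.1 Notations

Let $\phi_s$ be the density of $\mathcal N(0,sI_d)$, and let $P_sg=\phi_s*g$. The dates are $t_n=n$. The step size is $h=1/m$, always small, and $\ell=\log(1/h)$.

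Constants $c,C>0$ do not depend on $h$. We write $A\preceq B$ if $A\le\ell^CB$, and $A\asymp B$ if $cB\le A\le CB$. A quantity is *negligible* if it is $O(h^p)$ for every $p$. A union of polynomially many negligible events is negligible.

### 2.2 Schrödinger bridge problem for time series

The target $\mu$ is a density on $(\mathbb R^d)^N$, and $\mu_n$ is the density of its first $n$ dates. With $x_0=0$, put
$$\gamma_n(x_{1:n})=\prod_{i=1}^n\phi_1(x_i-x_{i-1}),\qquad f_n=\mu_n/\gamma_n,\qquad f_0=\gamma_0=1.$$
Among path laws whose values at the dates have law $\mu$, the one closest to Wiener measure in relative entropy solves [2]
$$\mathrm dX_t=\nabla_x\log P_{n+1-t}\big[f_{n+1}(X_{1:n},\cdot)\big](X_t)\,\mathrm dt+\mathrm dW_t,\qquad n\le t<n+1 .$$

## 3 Kernel estimation of the drift and three sampling schemes

**Assumption 3.1.** We have $f_N\in C^2$, $|\nabla f_N|+|\nabla^2f_N|\le L$, and $\mu(y)\le L(1+|y|)^\theta\gamma_N(y)^2$ for some $\theta\in\{0,1\}$.

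**Assumption 3.2.** The kernel $K$ is a bounded symmetric probability density supported in the unit ball. For fixed $a,b,\beta>0$,
$$\epsilon=h^a,\qquad H=h^b,\qquad M=\lceil h^{-\beta}\rceil .$$

Assumptions 3.1–3.3 of [1] imply Assumption 3.1 with $\theta=1$. All our examples satisfy the assumptions of [1] with constants independent of $h$, and have $\theta=0$. Integrating out the later dates gives the same bounds for $f_n$ and $\mu_n$. In particular, $f_n$ is bounded and has Gaussian tails.

For a step $j=nm+l$ with $0\le l<m$, write $s=lh$ and $\tau=1-s$. A *state* is $z=(x_{1:n},x)$, the history together with the current position. With $K_H=H^{-d}K(\cdot/H)$, a data path $y$ has weight
$$w(y;z)=\frac{\phi_\tau(y_{n+1}-x)\prod_{i\le n}K_H(x_i-y_i)}{M\,\gamma_{n+1}(y_{1:n+1})}.$$
Given two i.i.d. samples of size $M$ from $\mu$, let $S=\sum_iw(X^i;z)$ and $\tilde S=\sum_iw(\tilde X^i;z)$. The generator is
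$$Y_{j+1}=Y_j+h\,\alpha_j(z_j)+\zeta_j,\qquad \alpha_j=\frac{\nabla_xS}{\tilde S+\epsilon},\qquad Y_0=0, \tag{3.1}$$
where $z_j=(Y_m,\dots,Y_{nm},Y_j)$ and the $\zeta_j\sim\mathcal N(0,hI_d)$ are independent of each other and of the data. This is (3.7)–(3.8) of [1], with $\epsilon/(1-\epsilon)$ renamed $\epsilon$. We consider three versions.

- **(F)** The two samples are independent and fresh at every step. This is the scheme covered by the theorems of [1].
- **(R)** Two independent samples are drawn once and reused. This is Algorithm 1 of [1].
- **(O)** One sample is drawn once, and $\tilde S=S$.

Let $\hat\mu$ be the law of $(Y_m,\dots,Y_{Nm})$. Let $\hat\mu^\Pi$ be the law obtained by projecting each date onto the ball $B(0,\ell)$. Set
$$\kappa_j=MH^{nd}\tau^{d/2},\qquad \kappa=\min_j\kappa_j\asymp h^{-k},\qquad k=\beta-(N-1)db-\frac d2,\qquad J^2=\frac{h}{\epsilon^2\kappa}.$$

**Remark 3.1 (truncation).** Multiply $\mu$ by a smooth cutoff equal to $1$ on $|y|\le\ell-1$ and to $0$ on $|y|\ge\ell$, and renormalize. This preserves Assumption 3.1 with a larger $L$, and changes the joint law of the data and the chain negligibly in total variation. When estimating probabilities, we therefore assume that $\mu$ is supported in $|y|\le\ell$. Moments are estimated for the original target.

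Let $f^H_{n+1}$ be the convolution of $f_{n+1}$ with $K_H$ in each of its first $n$ variables. Then
$$p:=\mathbb ES=P_\tau\big[f^H_{n+1}(x_{1:n},\cdot)\big](x).$$
Put $u=u_\tau(x)=p+\epsilon$. The *population chain* $\bar Y$ is (3.1) with drift $\bar\alpha=\nabla\log u$. Its states are $\bar z_j$, and $\bar\mu_n$ is the law of its first $n$ dates.

If $\nu$ is a measure of mass at most $e^{C\ell^2}$ and $U=\epsilon+\phi_\tau*\nu$, then for each fixed $r\ge1$,
$$|\nabla^rU|\preceq\tau^{-r/2}U,\qquad|\nabla^r\log U|\preceq\tau^{-r/2}. \tag{3.2}$$
Indeed, $|\nabla^r\phi_\tau(v)|\preceq\tau^{-r/2}\phi_\tau(v)$ for $|v|\le C'\ell\sqrt\tau$, and for large $C'$ the remaining $v$ contribute less than $\epsilon$. The bound applies to $u$ and to $S+\epsilon$. It implies that, outside a negligible event,
$$|\bar Y_j-\bar Y_i|\preceq\sqrt{(j-i)h}\qquad\text{for all }i<j. \tag{3.3}$$

## 4 Error estimates

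We first compare the population chain with the target, uniformly in $\epsilon$. We then compare it with the generator on states where no single data point has much weight. Finally, we bound the second moment created at the other states. Write
$$\Delta_0=\epsilon+h+H^2,\qquad\Delta=\Delta_0+1/\kappa .$$

### 4.1 The population chain

**Lemma 4.1.** Fix a history $x_{1:n}$. For $s=lh$ with $1\le l\le m$, let $\pi_s$ be the conditional density of $\bar Y_{nm+l}$. Then, uniformly in the history,
$$\big\|u_1(x_n)\pi_s-\phi_s(\cdot-x_n)\,u_{1-s}\big\|_1\preceq h .$$

*Proof.* Translate so that $x_n=0$. Put $\rho_s=\phi_su_{1-s}$ and $\rho_0=u_1(0)\delta_0$, and let $T_s$ be the Euler transition kernel. Markov kernels contract $L^1$, so it suffices to show that $\sum_s\|\rho_sT_s-\rho_{s+h}\|_1\preceq h$.

The positive function $u_\tau$ has a bounded Hessian. Hence $|\nabla u_\tau|^2\le Cu_\tau$, and $|\nabla^ru_\tau|\le C\tau^{1-r/2}$ for $r\ge2$.

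*The last steps.* For $\xi\sim\mathcal N(0,hI_d)$, both $u_\tau(x)e^{\bar\alpha\cdot\xi-h|\bar\alpha|^2/2}$ and $u_{\tau-h}(x+\xi)$ are within $Ch$ in $L^1$ of $u_\tau(x)+\nabla u_\tau(x)\cdot\xi$. For the first, we use $\mathbb E|e^{tZ-t^2/2}-1-tZ|\le Ct^2$ for a standard normal $Z$, and $u_\tau|\bar\alpha|^2\le C$. So each step costs at most $Ch$, and the steps with $\tau<\ell^Ch$ cost $\preceq h$ in total.

*The other steps.* Let $\tau\ge\ell^Ch$ with $C$ large, and put $\psi=\log u_\tau$. Gaussian conditioning gives
$$\rho_sT_s(y)=\rho_{s+h}(y)\,\mathbb Ee^G,\qquad\xi\sim\mathcal N\Big(\frac{hy}{s+h},\frac{sh}{s+h}I_d\Big),$$
$$G=\psi(y-\xi)+\nabla\psi(y-\xi)\cdot\xi-\tfrac h2|\nabla\psi(y-\xi)|^2-\log u_{\tau-h}(y).$$
The regions $|y|>\ell\sqrt{s+h}$ and $|\xi|>2\ell\sqrt h$ contribute negligibly, because $u$ is bounded and $h|\bar\alpha|\le\sqrt h$. We discard them.

By (3.2), $u$ varies by a bounded factor over the arguments that remain. Put $\sigma=\min(1,\tau/u_\tau(y))$. For $r\ge2$, each term of $\nabla^r\psi$ contains either a factor $\nabla^iu/u$ with $i\ge2$ or two factors $\nabla u/u$. Therefore
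$$|\nabla^r\psi|\preceq\sigma\tau^{-r/2}\qquad(r\ge2).$$
Taylor's formula and $\partial_\tau\psi=\frac12(\operatorname{tr}\nabla^2\psi+|\nabla\psi|^2)$ now give, with derivatives evaluated at $y$,
$$G=\tfrac12\big(h\operatorname{tr}\nabla^2\psi-\nabla^2\psi[\xi,\xi]\big)+\tfrac13\nabla^3\psi[\xi,\xi,\xi]+h\nabla^2\psi[\nabla\psi,\xi]+R,\qquad|R|\preceq\frac{\sigma h^2}{\tau^2}.$$
In particular, $|G|\preceq\sigma h/\tau$ and $|G|\le1$. The moments of $\xi$ satisfy
$$|\mathbb E\xi|\preceq\frac h{\sqrt{s+h}},\qquad|\mathbb E\xi\xi^\top-hI_d|\preceq\frac{h^2}{s+h},\qquad|\mathbb E\xi^{\otimes3}|\preceq\frac{h^2}{\sqrt{s+h}}.$$
It follows that
$$|\mathbb Ee^G-1|\preceq\frac{\sigma h^2}{\tau}\Big(\frac1{s+h}+\frac1\tau\Big).$$
Since $\sigma u_{\tau-h}(y)\le C\tau$, the step costs $\preceq h^2\big((s+h)^{-1}+\tau^{-1}\big)$. The sum over steps is $\preceq h$. ∎

By symmetry of $K$, we have $u_0=f_{n+1}+O(\epsilon+H^2)$ and $u_1(x_n)=f_n+O(\epsilon+H^2)$, uniformly. Integrating Lemma 4.1 against $\gamma_n$ and inducting on $n$ gives
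$$\|\bar\mu_n-\mu_n\|_1\preceq\Delta_0,\qquad\|\bar\mu_n-\gamma_nu_1\|_1\preceq\Delta_0,\qquad\|\mathcal L(\bar z_j)-\gamma_n\phi_su_\tau\|_1\preceq\Delta_0. \tag{4.1}$$
The first interval involves no kernel, so the term $H^2$ is absent there.

### 4.2 Error of the kernel drift approximation

Define the largest weight and the effective sample size at a state by
$$\bar w=e^{-\ell^2}+\operatorname*{ess\,sup}_{y\sim\mu}w(y;z),\qquad\lambda_j(z)=u/\bar w .$$
Fix a step $j_0\le Nm$, and put $\lambda_*=\min_{j<j_0}\lambda_j(\bar z_j)$. Let $\mathbb P$ be the joint law of the data and $(Y_j)_{j\le j_0}$. Let $\mathbb Q$ be the joint law of the data and an independent population chain.

**Lemma 4.2.** There is $\Lambda=\ell^C$ such that the following hold for all three schemes, up to negligible additive errors.

1. For every event $E$, we have $\mathbb P(E)\ge\frac12\mathbb Q(E\cap\{\lambda_*\ge\Lambda\})$.
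2. The total variation distance between the laws of $(Y_j)_{j\le j_0}$ and $(\bar Y_j)_{j\le j_0}$ is $\preceq\mathbb E\min(1,1/\lambda_*)$.

*Proof.* Fix a state with $\lambda=\lambda_j(z)\ge\Lambda$. The summands of $S$ are at most $\bar w$, and $\operatorname{Var}S\le\bar wu$. Also $|\nabla w|\le C\ell\tau^{-1/2}w+e^{-\ell^2}$. By Bernstein's inequality, outside a negligible event,
$$|\tilde S-p|+\sqrt\tau\,|\nabla S-\nabla p|\preceq u\lambda^{-1/2}. \tag{4.2}$$
When (4.2) holds, $\delta_j=\alpha_j-\bar\alpha_j$ satisfies $|\delta_j|\preceq(\tau\lambda)^{-1/2}$ and
$$\Big|\delta_j-\frac{\nabla S-\nabla p}{u}+\frac{(\tilde S-p)\nabla p}{u^2}\Big|\preceq\frac1{\sqrt\tau\,\lambda}.$$
Let $\delta_j^\circ=\delta_j$ if $\lambda\ge\Lambda$ and (4.2) holds, and let $\delta_j^\circ=0$ otherwise. The two linear terms above are centered and bounded by $h^{-C}$. Writing $\mathbb E_D$ for expectation over the data, we get $|\mathbb E_D\delta^\circ_j|\preceq\tau^{-1/2}/\lambda$, up to a negligible term. Since $\sum_jh/\tau\preceq1$,
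$$\sum_jh|\delta_j^\circ|^2\preceq\frac1{\max(\Lambda,\lambda_*)},\qquad\Big(\sum_jh|\mathbb E_D\delta_j^\circ|^2\Big)^{1/2}\preceq\frac1{\max(\Lambda,\lambda_*)}+\text{negligible}. \tag{4.3}$$
Choose $\Lambda$ so that the first sum is at most $\ell^{-2}$.

With $\zeta_j$ the innovations of the population chain,
$$Z=\frac{\mathrm d\mathbb P}{\mathrm d\mathbb Q}=\exp\sum_{j<j_0}\Big(\delta_j\cdot\zeta_j-\frac h2|\delta_j|^2\Big).$$
Define $Z^\circ$ in the same way from $\delta_j^\circ$. Under $\mathbb Q$ the path is independent of the data, so $\{\lambda_*\ge\Lambda,\ Z\ne Z^\circ\}$ is negligible. The exponential martingale inequality shows that $\{Z^\circ<1/2\}$ is negligible. This proves part 1.

The distance in part 2 equals $\mathbb E(1-\mathbb E_DZ)_+$. Since $\mathbb E(Z^\circ)^2\le2$, replacing $Z$ by $Z^\circ$ on $\{\lambda_*\ge\Lambda\}$ increases this upper estimate by a negligible amount. Using $Z^\circ\ge1+\log Z^\circ$, we bound the distance by
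$$\mathbb Q(\lambda_*<\Lambda)+\mathbb E\Big|\sum_j\mathbb E_D\delta_j^\circ\cdot\zeta_j\Big|+\frac12\mathbb E\sum_jh|\delta_j^\circ|^2+\text{negligible}.$$
The Burkholder–Davis–Gundy inequality and (4.3) finish the proof. ∎

**Lemma 4.3.** For $nm\le j<(n+1)m$ and every history,
$$u_1(x_n)\,\mathbb E\Big[\max_{nm\le i\le j}\min\big(1,1/\lambda_i(\bar z_i)\big)\,\Big|\,x_{1:n}\Big]\preceq h+\frac1{\kappa_j\gamma_n(x_{1:n})}.$$
Consequently,
$$\mathbb E\min(1,1/\lambda_*)\preceq\Delta_0+\max_{j<j_0}1/\kappa_j . \tag{4.4}$$

*Proof.* If $|y|\le\ell$ and $w(y;z)>0$, then $\gamma_{n+1}(y_{1:n+1})\ge\frac12\gamma_n(x_{1:n})\phi_1(y_{n+1}-x_n)$, because $H\ell\to0$. Moreover,
$$|y_{n+1}-x_n|^2\le|y_{n+1}-x|^2/\tau+|x-x_n|^2/s .$$
Hence $\lambda_i\ge c\tilde\lambda_i$, where
$$\tilde\lambda_i=\kappa_i\,\gamma_n(x_{1:n})\,e^{-|x-x_n|^2/2s}\,u_\tau(x).$$
The exponential is read as $1$ when $s=0$, and that step satisfies the claim directly.

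Split the steps into $\preceq1$ blocks, on each of which $s$ varies by at most $\ell^{-C}\min(s,\tau)$. Near the ends of the interval the blocks are single steps. For large $C$, (3.2) and (3.3) show that $\log\tilde\lambda_i$ varies by at most $1$ on each block, and that $|x-x_n|\preceq\sqrt s$, outside a negligible event. It therefore suffices to treat the first step of each block. By Lemma 4.1, its contribution is
$$\preceq h+\int_{|x-x_n|\le\ell^C\sqrt s}\frac{\phi_s(x-x_n)u_\tau(x)}{\tilde\lambda_i}\,\mathrm dx\preceq h+\frac1{\kappa_i\gamma_n(x_{1:n})}.$$
Since $\kappa_i\ge\kappa_j$, the first claim follows.

For (4.4), use (4.1) to replace $\bar\mu_n$ by $\gamma_nu_1$, integrate over $|x_{1:n}|\le\ell$, and sum over the intervals. The other histories have negligible mass under $\gamma_nu_1$. ∎

### 4.3 Second moments

**Lemma 4.4.** Let $V(x)=\operatorname{dist}(x,B(0,\ell))^2$. For scheme (F),
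$$\mathcal V:=\max_j\mathbb EV(Y_j)\preceq\Delta(1+J^2)^{1+\theta}.$$

*Proof.* Here the data, $p$ and $u$ refer to the original target. Write $D_j=Y_{j+1}-Y_j$.

*Step 1: the size of an increment.* Assumption 3.1 gives
$$\operatorname{Var}\tilde S+\tau\,\mathbb E|\nabla S-\nabla p|^2\le v:=C(1+|z|)^\theta/\kappa_j .$$
By Chebyshev's inequality, $\mathbb P(\tilde S<p/2)\le4v/p^2$. Thus $u^2\,\mathbb E(\tilde S+\epsilon)^{-2}\le6+8v/\epsilon^2$. Independence of the two samples and (3.2) yield
$$\mathbb E\big[|D_j|^2\mid z_j\big]\preceq h+\frac{h^2(1+|z_j|)^\theta}{\tau\kappa_j\epsilon^2},\qquad\sum_j\frac{h^2}{\tau\kappa_j\epsilon^2}\preceq J^2. \tag{4.5}$$
By induction, $\mathcal V<\infty$.

*Step 2: the mean increment.* By independence, $\mathbb E[D_j\mid z_j]=hc_j\nabla p$ with $0<c_j\le1/\epsilon$. Let $|x|>\ell$. The part of $f^H_{n+1}$ with $|y_{n+1}|\le\ell$ contributes nonpositively to $x\cdot\nabla p$, and $f^H_{n+1}\le e^{-c\ell^2}$ elsewhere. Since $\nabla V$ is $2$-Lipschitz,
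$$\mathbb E[V(Y_{j+1})\mid z_j]\le V(Y_j)+e^{-c\ell^2}\sqrt{V(Y_j)}+\mathbb E\big[|D_j|^2\mid z_j\big]. \tag{4.6}$$

*Step 3: good states.* Call $z$ good if $|z|\le\ell^{3/4}$ and $\lambda_j(z)\ge\Lambda$, with $\lambda_j$ computed for the truncated target. By (4.1), (4.4) and Lemma 4.2, the state $z_j$ is bad with probability $\preceq\Delta$.

At a good state, $V(Y_j)=0$ and $V(Y_{j+1})\le|D_j|^2\mathbf 1_{\{|D_j|>1\}}$. The event $\{|D_j|>1\}$ is negligible by (4.2). Data with $|X^i|\le\ell-1$ contribute at most $h^{-C}$ to $|\nabla S|$. The contribution of the other data has second moment at most
$$M^2\int_{|y|>\ell-1}|\nabla w|^2\mu\,\mathrm dy .$$
This is negligible: $|\nabla w|^2\mu$ vanishes unless $y_{1:n}$ is near $x_{1:n}$, and is at most $h^{-C}(1+|y|)$ times Gaussian factors in $y_{n+1}-x$ and in the later increments. So $\mathbb E[V(Y_{j+1})\mid z_j]$ is negligible at good states.

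*Step 4: summation.* By Cauchy–Schwarz, $\mathbb E[(1+|z_j|)^\theta;\ z_j\text{ bad}]\preceq\Delta+\theta\sqrt{\Delta\mathcal V}$. Summing (4.5) and (4.6) over the bad states gives
$$\mathcal V\preceq\Delta+J^2\big(\Delta+\theta\sqrt{\Delta\mathcal V}\big)+e^{-c\ell^2}\sqrt{\mathcal V},$$
which implies the claim. ∎

### 4.4 Convergence of the numerical time series distribution

**Theorem 4.1.** Under Assumptions 3.1 and 3.2, schemes (F) and (R) satisfy
$$\|\hat\mu-\mu\|_1\preceq\Delta,\qquad\mathcal W_2^2(\hat\mu^\Pi,\mu)\preceq\Delta .$$
Scheme (F) also satisfies
$$\mathcal W_2^2(\hat\mu,\mu)\preceq\Delta(1+J^2)^{1+\theta}.$$
All these bounds are $\preceq h$ if $a=1$, $b=1/2$ and $\beta\ge Nd/2+1$.

*Proof.* The first bound follows from (4.1), Lemma 4.2 and (4.4). Between laws supported in $B(0,\ell)^N$, $\mathcal W_2^2$ is at most $4N\ell^2$ times the total variation distance, and projecting $\mu$ has negligible cost. This gives the second bound. The third follows from $\mathcal W_2^2(\hat\mu,\hat\mu^\Pi)\le N\mathcal V$. For the stated parameters, $k\ge1$, so $\Delta\asymp h$ and $J\le C$. ∎

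## 5 Lower bounds

### 5.1 Large jumps for a Gaussian target

Let $\mu_*\propto\gamma_N^2$ be the random walk with independent $\mathcal N(0,I_d/2)$ increments.

**Lemma 5.1.** Let $\mu=\mu_*$, $a\ge1$ and $0\le k<1$. For both (F) and (R),
$$\mathbb P(|Y_{Nm}|\ge cJ)\succeq1/\kappa .$$

*Proof.* Note that $J\ge ch^{-(1-k)/2}$. Put $n=N-1$ and
$$q_1=\lceil\ell^{C_1}\rceil,\qquad j_0=Nm-q_1,\qquad\eta=A\ell^{-d/2}\log\ell,\qquad r^2=\log(\kappa/\eta).$$
We choose $C_1$ first and $A\ge1$ afterwards. We have $1\le r^2\le C\ell$.

*Step 1: reaching the sparse region.* Consider the set of states
$$\mathcal S=\{|x_{1:n}|\le1,\ r\le|x-x_n|\le r+1/r\}.$$
Before the last interval, $\kappa_j\ge\kappa H^{-d}$, which is a positive power of $1/h$. By (4.1) and (4.4), with probability at least $c$ the population chain has $|x_{1:n}|\le1$ and $\lambda_j\ge\Lambda$ for all $j<nm$.

Condition on such a past. Then $u_1\asymp1$, and at step $j_0$ we have $\phi_su_\tau\ge ce^{-r^2}$ on $\mathcal S$. By Lemma 4.1 and $k<1$, the conditional probability of $\bar z_{j_0}\in\mathcal S$ is at least $c\ell^{-(d+1)/2}/\kappa$. By Lemma 4.3, the conditional probability of $\lambda_*<\Lambda$ is $\preceq h+1/(\kappa q_1^{d/2})$. Taking $C_1$ large, independently of $A$, gives
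$$\mathbb Q(\lambda_*\ge\Lambda,\ \bar z_{j_0}\in\mathcal S)\succeq1/\kappa .$$

Now apply Lemma 4.2(1) and the Markov property given the data. It remains to prove the following: started at step $j_0$ from any fixed $z=(x_{1:n},x^0)\in\mathcal S$, with data having their original law, the chain ends at distance at least $cJ$ from the origin with probability $\succeq1$.

*Step 2: rescaling.* Keep only the data paths with $|y_i-x_i|\le H$ for all $i\le n$. Represent such a path by a point and a mark,
$$\omega=\frac{y_N-x^0}{\sqrt h},\qquad\mathsf m=\frac{\gamma_N(z)}{\gamma_N(y)}\prod_{i\le n}K\Big(\frac{x_i-y_i}H\Big).$$
Let $\xi_q=(Y_{Nm-q}-x^0)/\sqrt h$ be the position when $q$ steps remain, so that $\xi_{q_1}=0$. Then (3.1) reads
$$\xi_{q-1}=\xi_q+\frac{\sum_i\mathsf m_i\,q^{-1}(\omega_i-\xi_q)\,e^{-|\omega_i-\xi_q|^2/2q}}{\sum_i\tilde{\mathsf m}_i\,e^{-|\tilde\omega_i-\xi_q|^2/2q}+\bar\epsilon\,q^{d/2}}+\mathcal N(0,I_d), \tag{5.1}$$
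where $\bar\epsilon=(2\pi)^{d/2}\epsilon\kappa\gamma_N(z)\asymp\epsilon\sqrt{\kappa\eta}$. Thus $h^C\le\bar\epsilon\le\sqrt h$ and $\sqrt h/\bar\epsilon\ge cJ$.

On $|\omega|\le h^{-1/4}$, the densities $\mu$ and $\gamma_N$ are constant up to a factor $1+o(1)$. There the marks are at most $C$, and each sample has intensity at most $C\eta$. For a suitable $c_0$, the points with mark at least $c_0$ have intensity at least $c\eta$. We call them *heavy*. Points outside this ball have a negligible effect while $|\xi_q|\le h^{-1/9}$, and we ignore them.

*Step 3: the last jump.* Suppose $|\xi_1|\le h^{-1/9}$, and that the data near $\xi_1$ are independent of $\xi_1$. Take $R_2=\sqrt{C_2\ell}$, with $C_2$ so large that points outside $B(\xi_1,R_2)$ contribute at most $\bar\epsilon$ to either sum in (5.1).

Consider the event that this ball contains no denominator point and exactly one numerator point, which is heavy and at distance between $1$ and $2$ from $\xi_1$. Its binomial probability is at least
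$$c\,\eta\,e^{-C\eta R_2^d}\succeq1 .$$
On this event the fraction in (5.1) has norm at least $c/\bar\epsilon$. In the original units the jump is at least $cJ$, as required. It remains to reach such a position $\xi_1$ with probability $\succeq1$.

*Step 4: fresh samples.* At each step, $B(\xi_q,\sqrt\ell/10)$ contains a heavy denominator point, except with probability $\ell^{-cA}$. The denominator is then at least $ch^{1/200}$. The numerator has expected norm $\preceq1$, so it exceeds $h^{-1/200}$ with probability $\preceq h^{1/200}$.

Choose $A$ with $cA>C_1+1$. With probability at least $1/2$, all steps before the last have length at most $Ch^{-1/100}$, and so the path stays in $B(0,h^{-1/9})$. Step 3 applies, because the last samples are fresh.

*Step 5: reused samples.* We use the nearby data to hold the particle in place, and then to throw it into a region whose data have had no influence so far. Put
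$$r_0=(C_3/\eta)^{1/d},\qquad\rho^2=C_4\log\ell ,$$
and choose $R_0=2^{i_0}r_0$ between $\ell^2\sqrt{q_1}$ and $2\ell^2\sqrt{q_1}$. Let $\mathcal E$ be the event that the following hold.

(a) The ball $B(0,r_0)$ contains exactly one denominator point, which is heavy and lies in $B(0,1)$. It contains exactly one numerator point $\omega$, which is heavy and satisfies $\rho\le|\omega|\le\rho+1$.

(b) For $R=2^ir_0$ with $1\le i\le i_0$, the ball $B(0,R)$ contains at most $C\eta R^d$ points, and at least $c\eta R^d$ heavy denominator points.

Condition (a) has probability at least $c\eta^2$. Given (a), Chebyshev's inequality bounds the probability that (b) fails by $\sum_iC/(\eta2^{id}r_0^d)$, which is at most $1/2$ for large $C_3$. Hence $\mathbb P(\mathcal E)\succeq1$.

Work on $\mathcal E$, and for now retain only the points in $B(0,R_0)$. For $|\xi_q|\le2\sqrt q$, the numerator in (5.1) has norm at most $Cq^{-1/2}(1+\eta q^{d/2})$, and the denominator is at least $c(1+\eta q^{d/2})$. So the drift is at most $Cq^{-1/2}$ there. Consider
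$$\mathcal T=\{|\xi_q|\le2\sqrt q\ \text{ for all }3\le q\le q_1\}.$$

A driftless Gaussian walk realizes $\mathcal T$ with probability at least $q_1^{-C}$. Indeed, on each dyadic block of $q$, a walk starting in $B(0,\sqrt q)$ has probability at least $c$ of obeying the constraint and ending in the corresponding smaller ball.

Set the drift to zero outside the constraint region, which does not change the probability of $\mathcal T$. The likelihood ratio $Z$ of the chain with respect to the walk then satisfies $\mathbb E_{\rm walk}Z^{-1}\le\exp(C\sum_q1/q)\le q_1^C$. By Cauchy–Schwarz,
$$\mathbb P(\mathcal T)\ge\mathbb P_{\rm walk}(\mathcal T)^2/\mathbb E_{\rm walk}Z^{-1}\succeq1 .$$

From $\xi_3$, the noise takes the particle to $1\le|\xi_2-\omega|\le2$ with probability at least $ce^{-C\rho^2}\succeq1$. At that position, the points outside $B(0,r_0)$ contribute $\preceq e^{-r_0^2/16}$. This is smaller than every power of $1/\ell$, since $r_0^2\asymp\ell(\log\ell)^{-2/d}$. The numerator therefore has norm $\asymp1$, and the denominator lies between $ce^{-(\rho+4)^2/4}$ and $Ce^{-(\rho-3)^2/4}$. For large $C_4$, we conclude that $2R_0\le|\xi_1|\le\ell^C$ with probability $\succeq1$.

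All the positions used before $\xi_1$ lie in $B(0,R_0/2)$. There, the points outside $B(0,R_0)$ alter the drift by at most $e^{-\ell^2}$, because $R_0^2/q_1\ge\ell^4$. Restoring them changes the law of these steps negligibly. Finally, given the data in $B(0,R_0)$, the remaining paths are i.i.d. and have the intensities of Step 2 outside that ball. Since $B(\xi_1,R_2)$ is disjoint from it, Step 3 applies. ∎

**Theorem 5.1.** Under Assumption 3.2, let $\mu=\mu_*$, $a\ge1$ and $0\le k<1$. For both (F) and (R),
$$\mathcal W_2^2(\hat\mu,\mu_*)\succeq\frac h{(\epsilon\kappa)^2},\qquad\mathcal W_2^2(\hat\mu^\Pi,\mu_*)\succeq\frac1\kappa .$$
If $a=1$ and $b=1/2$, the two bounds are $h^{2k-1}$ and $h^k$. Up to logarithms, the first is then sharp for (F), and the second is sharp for both schemes. In that case also $\|\hat\mu-\mu_*\|_1\preceq h^k$.

*Proof.* The target has negligible mass on $|y_N|>\ell/2$, and $J/\ell\to\infty$. Lemma 5.1 therefore gives both lower bounds. The upper bounds are Theorem 4.1 with $\theta=0$. ∎

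Fresh samples also fail when the cells are typically empty.

**Lemma 5.2.** Let $\mu=\mu_*$, $a\ge1$ and $k<0$. For scheme (F), $\mathcal W_2(\hat\mu,\mu_*)\ge c$.

*Proof.* Choose $R$ with $\mu_*(|y|\le R)\ge3/4$. If $\hat\mu(|y|\le R+1)<1/2$, then $\mathcal W_2^2\ge1/4$. Assume the contrary.

At the last step, from any state, the probability of finding a point of either sample within rescaled distance $\ell^2$ is $\preceq\kappa\to0$. Without such a point the drift is negligible. So the state before the last step has norm at most $R+2$ with probability at least $1/3$.

At such a state, (5.1) holds with $q=1$, intensity $\asymp\kappa$ and $\bar\epsilon\asymp\epsilon\kappa$. With probability at least $c\kappa$, the only point within distance $\ell^2$ is a heavy numerator point at distance between $1$ and $2$. The jump is then at least $c\sqrt h/(\epsilon\kappa)$. Hence $\mathbb E|Y_{Nm}|^2\ge ch/(\epsilon^2\kappa)\to\infty$. ∎

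### 5.2 The regularization, the bandwidth and the step size

The jumps could be reduced by increasing $\epsilon$ or $H$. The next two lemmas show what this costs, and the third rules out any order above one half. All three hold for (F) and (R), with or without projection. In each example, the increments after the specified dates are independent $\mathcal N(0,I_d/2)$. Let $\nu\propto(1-|x|^2)_+^3$, and let $e_1$ be the first coordinate vector.

**Lemma 5.3.** If $a<1$ and $\mu_1=\nu$, then the squared error is at least $c\epsilon$.

*Proof.* Since $u_0\ge\epsilon$, Lemma 4.1 gives $\mathbb P(|\bar Y_m|\ge3)\ge c\epsilon$. Consider a path in this event that satisfies (3.3). It has $|\bar Y_j|\preceq1$ throughout, and $|\bar Y_j|\ge2$ when $\tau\le\ell^{-C}$, for a large $C$. At those late steps $\bar w$ is negligible, so $\lambda_j\ge\Lambda$.

At the earlier steps, $\log\phi_\tau(\cdot-x)$ has gradient $\preceq1$ on the unit ball. Every ball of radius $\succeq1$ centered in the closed unit ball has $\nu$-mass $\succeq1$. Hence $p\succeq\sup_{|y|\le1}\phi_\tau(y-x)$, and $\lambda_j\succeq M$. Again $\lambda_j\ge\Lambda$.

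Lemma 4.2(1) gives $\mathbb P(|Y_m|\ge3)\ge c\epsilon$, whereas $|X_1|\le1$ under the target. ∎

**Lemma 5.4.** There is a fixed target for which the squared error is at least $cH^2$ whenever $a\ge1$, $k\ge1$ and $b<1/2$.

*Proof.* Take nonnegative smooth bumps $G_\pm$ supported in $B(\pm3e_1,1)$, and put $A_\pm=P_1G_\pm>0$. Let $\Gamma=\sum\Sigma_{ij}\partial_i\partial_j$, where $\Sigma$ is the covariance matrix of $K$. The nonzero Schwartz function $\gamma_1A_+$ is not annihilated by $\Gamma$. So there is a smooth bump $F\ge0$ with
$$\int\gamma_1A_+\,\Gamma F=\int F\,\Gamma(\gamma_1A_+)\ne0 .$$
Let $F_-\ge0$ be smooth, compactly supported, radially nonincreasing, and equal to $1$ near $\operatorname{supp}F\cup\overline{B(0,1)}$. For a small fixed $\vartheta>0$, define
$$f_2(x_1,x_2)=Z^{-1}\big(\vartheta F(x_1)G_+(x_2)+F_-(x_1)G_-(x_2)\big),$$
where $Z$ normalizes $\mu_2$.

The kernel charges every open half-space bounded by a hyperplane through the origin, so $K_H*F_-\ge cF_-$. Hence $f_1\le Cu_1$ on the second interval. Also $\|\bar\mu_1-\mu_1\|_1\preceq h$, since the first interval has no kernel. Integrating Lemmas 4.1 and 4.3 against $\mu_1=\gamma_1f_1$, and using Lemma 4.2 and $k\ge1$, shows that the law of $(Y_m,Y_{2m})$ is within $\preceq h$ in total variation of
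$$\mu_1(x_1)\,\phi_1(x_2-x_1)\,u_0(x_2)/u_1(x_1).$$

Put $F^H=K_H*F$. Up to an error $\preceq h$, the generated mass of $\{x_2\cdot e_1>0\}$ minus its target mass is
$$\frac\vartheta Z\int\frac{\gamma_1A_+\,(F^H-F)}{1+\vartheta F^HA_+/A_-}=\frac{\vartheta H^2}{2Z}\int\frac{\gamma_1A_+\,\Gamma F}{1+\vartheta FA_+/A_-}+o(H^2).$$
The last integral is nonzero for small $\vartheta$, and $H^2=h^{2b}$ dominates the error. Any coupling must therefore move mass $cH^2$ across the hyperplane $x_2\cdot e_1=0$, which is at distance at least $2$ from the support of the target. ∎

**Lemma 5.5.** If $b\ge1/2$, there are targets, depending on $h$ but with uniform regularity constants, for which the squared error is at least $ch$.

*Proof.* Let $\chi\ge0$ be smooth, nonzero, $10$-periodic, and zero on $[0,5]$. Put
$$\mu_1(x)=(1-\vartheta_h)\nu(x)+c\,h\,\nu(x-10e_1)\,\chi(x\cdot e_1/\sqrt h),$$
where $\vartheta_h\asymp h$ is the mass of the second term. Its $C^2$ norm is bounded uniformly in $h$. Let $X_2\sim\nu$ be independent of $X_1$.

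If $\mathbb P(Y_m\in B(10e_1,2))\le\vartheta_h/2$, the squared error is at least $\vartheta_h/2$. Assume the contrary. We have $Y_m=Y'+\zeta_{m-1}$ with $\zeta_{m-1}$ independent of $Y'$. Thus $Y'\in B(10e_1,3)$ with probability at least $ch$.

Given such a $Y'$, with probability at least $c$ we have $|\zeta_{m-1}|\le1$ and $Y_m\cdot e_1/\sqrt h\in[2,3]$ modulo $10$. Then $Y_m$ is farther than $H$ from the support of $\mu_1$. All weights vanish on the second interval, so $Y_{2m}-Y_m$ is standard normal. It follows that $\mathbb P(|Y_{2m}|\ge2)\ge ch$, whereas $|X_2|\le1$. ∎

### 5.3 The critical sample size

Let $\mathcal M$ be the class of targets satisfying Assumptions 3.1–3.3 of [1] with fixed, sufficiently large constants.

**Theorem 5.2.** Let $N\ge2$ and $d\ge1$, and let Assumption 3.2 hold. For scheme (F) and small $h$, the following hold.

1. If $\beta\ge Nd/2+1$, then $a=1$ and $b=1/2$ give $\sup_{\mu\in\mathcal M}\mathcal W_2^2(\hat\mu,\mu)\preceq h$.
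2. If $\beta<Nd/2+1$, then for all $a,b>0$ there are $c>0$ and $\mu\in\mathcal M$, independent of $h$, with $\mathcal W_2^2(\hat\mu,\mu)\ge h^{1-c}$.
3. For all $a,b,\beta>0$, we have $\sup_{\mu\in\mathcal M}\mathcal W_2^2(\hat\mu,\mu)\ge ch$.

Part 1 also holds for the projected outputs of (F) and (R). If $k\ge0$, parts 2 and 3 hold for (F) and (R), with or without projection.

*Proof.* Part 1 and its extension are Theorem 4.1. For the lower bounds, the following cases are exhaustive.

| Parameters | Squared error at least | Source |
|---|---|---|
| $a<1$ | $ch^a$ | Lemma 5.3 |
| $a\ge1,\ k<0$ | $c$ | Lemma 5.2 |
| $a\ge1,\ 0\le k<1$ | $\ell^{-C}h^k$ | Theorem 5.1 |
| $a\ge1,\ k\ge1,\ b<1/2$ | $ch^{2b}$ | Lemma 5.4 |
| $a\ge1,\ k\ge1,\ b\ge1/2$ | $ch$ | Lemma 5.5 |

The first four rows use fixed targets and exceed $h^{1-c}$ for some $c>0$. In the last row,
$$\beta=k+(N-1)db+d/2\ge Nd/2+1 .$$
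Only the second row is restricted to the unprojected scheme (F). ∎

**Remark 5.1.** By convexity of $\mathcal W_2^2$, every Wasserstein lower bound above also holds for the expected squared error of the output law conditional on the data.

## 6 Further extension

We now show that the threshold comes from using two samples. With one sample the drift is $\nabla\log(S+\epsilon)$, and (3.2) excludes large jumps.

**Theorem 6.1.** Under Assumptions 3.1 and 3.2 with $a=1$ and $b=1/2$, scheme (O) satisfies
$$\mathcal W_2^2(\hat\mu,\mu)\preceq h+h^{\min(1,d/2)}/\kappa .$$
This is $\preceq h$ for $\beta\ge Nd/2$ when $d\ge2$, and for $\beta\ge(N+1)/2$ when $d=1$.

*Proof.* By (3.2), the chain $Y$ also satisfies (3.3) outside a negligible event. Before noise is added, each step is a convex combination of the current position and the data. Hence $|Y_j|\le\max_i|X^i|+\sum_i|\zeta_i|$, and negligible events contribute negligibly to second moments. The same is true of $\bar Y$, so (4.1) gives $\mathcal W_2^2(\bar\mu_N,\mu)\preceq h$.

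Any two laws on finite sequences in $\mathbb R^d$ admit a coupling in which, for every $j$, the probability of a disagreement by index $j$ equals the total variation distance between the laws up to that index [9]. Couple $Y$ and $\bar Y$ in this way, and let $T$ be the first disagreement. Since $H=\sqrt h$, Lemma 4.2 and (4.4) give
$$\mathbb P(T\le Nm-q)\preceq h+\frac1{\kappa q^{d/2}},\qquad1\le q\le m .$$
By (3.3), the two outputs are at squared distance $\preceq(Nm-T+1)h$. Summing over dyadic $q\le m$, the transport cost is
$$\preceq h+\sum_qqh\Big(h+\frac1{\kappa q^{d/2}}\Big)\preceq h+\frac{h^{\min(1,d/2)}}\kappa .\qquad∎$$

For example, take $d\ge2$, $\epsilon=h$, $H=\sqrt h$, $M=\lceil h^{-Nd/2}\rceil$ and the Gaussian target $\mu_*$. One sample gives $\mathcal W_2^2\preceq h$. Two independent samples, fresh or reused, give $\mathcal W_2^2\succeq1/h$.

## 7 Conclusion and future work

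For compactly supported kernels and power-law parameters, the sample exponent $Nd+2$ in [1] can be halved and cannot be reduced further. The worst-case order one half cannot be improved. These statements concern the distance to the target itself, so $\epsilon$ tends to zero. They do not exclude faster convergence to the mixed target at fixed $\epsilon$, which [4] proves for one date and one sample.

We have not determined the logarithmic factors. For two reused samples, our Wasserstein upper bound needs the final projection, and our necessity result does not cover $k<0$. Removing these two restrictions remains open.

## References

[1] D. Sheng, M. Song and H. Sun. Nonparametric Schrödinger bridge time series generator: algorithm, convergence analysis and applications. arXiv:2608.13968, 2026.

[2] M. Hamdouche, P. Henry-Labordère and H. Pham. Generative modeling for time series via Schrödinger bridge. arXiv:2304.05093, 2023.

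[3] O. Mazhar and H. Pham. Direct estimation of Schrödinger bridge time-series drifts: finite-sample, asymptotic, and adaptive guarantees. arXiv:2605.05432, 2026.

[4] H. Sun. Training-free Schrödinger bridge data generation: a convergence analysis. arXiv:2612.13033, 2026.

[5] G. Li and Y. Yan. $O(d/T)$ convergence theory for diffusion probabilistic models under minimal assumptions. arXiv:2409.18959, 2024.

[6] X. Wang and X. Zhang. Total variation error bounds for Schrödinger–Föllmer samplers. arXiv:2611.12447, 2026.

[7] M. Hutzenthaler, A. Jentzen and P. E. Kloeden. Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients. *Proc. R. Soc. A* 467 (2011), 1563–1576.

[8] Y. Zhou. Score accuracy along the forward diffusion does not certify numerical stability in diffusion sampling. arXiv:2607.08757, 2026.

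[9] F. Völlering. On maximal agreement couplings. arXiv preprint, 2016.
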